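# A Converse to Lidskii's Theorem for Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lidskii's theorem bounds the change in the singular values of a real $n\times m$ matrix by the singular values of the perturbation. The bound is attained at every matrix, for every prescribed size of perturbation. We ask which other maps into $\mathbb R^n$ have these two properties, assuming no invariance, homogeneity or smoothness. For $2\le n<m$, the only ones that are not constant on a line are the translates $\sigma(X-B)+c$ of the singular value map. For arbitrary $n\le m$, every such map is a finite maximum, in the dominance order, of signed permutations and translates of the spectra of diagonal blocks. In blocks with one row and in $2\times2$ blocks, convex solutions of the eikonal equation may replace the spectra. We also obtain a characterization of the eigenvalues of real symmetric matrices of order at least three.

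**Mathematics Subject Classifications (2020):** Primary 15A18, 49J52; secondary 15A42, 52A41, 05B35.

**Key words:** singular values, Lidskii, weak majorization, Clarke regularity, rigidity, eikonal equation, Coxeter matroid.

## 1. Introduction

Let $M_{n,m}$ be the space of real $n\times m$ matrices, with $n\le m$. Let $\sigma(X)$ be the nonincreasing vector of singular values of $X$, and let $\prec_w$ denote weak majorization. Lidskii's theorem says that $\Phi=\sigma$ satisfies
$$|\Phi(X+Y)-\Phi(X)|\prec_w\sigma(Y)\qquad\text{for all }X,Y\in M_{n,m}.\tag{L}$$
Adding to $X$ a matrix with the same singular vectors shows that the bound is always attained:
$$\text{for all }X\text{ and }y_1\ge\dots\ge y_n\ge0\text{ there is }Y\text{ with }\sigma(Y)=y=\Phi(X+Y)-\Phi(X).\tag{A}$$
We call a map $\Phi\colon M_{n,m}\to\mathbb R^n$ *sharp* if it satisfies (L) and (A).

Lewis and Sendov [12, Section 7], following [11], derive (L) from their formula for Clarke subgradients. Their argument needs only one consequence of that formula: the gradients of the components of $\sigma$ are matrices $u_iv_i^T$, with both families of vectors orthonormal. Orthogonal invariance plays no further part. It is therefore natural to ask which other maps the argument applies to, and for which of them its conclusion is sharp.

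**THEOREM 1.1 (Converse to Lidskii's Theorem).** *Let $2\le n<m$. A map $\Phi\colon M_{n,m}\to\mathbb R^n$ is sharp and is not constant on any line if and only if $\Phi(X)=\sigma(X-B)+c$ for some $B\in M_{n,m}$ and $c\in\mathbb R^n$.*

Thus orthogonal invariance, about a suitable centre, is a consequence of the perturbation inequality and its attainment. Theorem 8.1 describes all sharp maps, for all $n\le m$. By Theorem 3.1 it is also a converse to the gradient formula, among maps with a Clarke regularity property.

Earlier work goes in other directions. Inequality (L) has been extended to spectral decomposition systems by Bùi, Bùi and Clason [2], whose framework contains the normal decomposition systems of [10]. There the spectral decomposition is an axiom. The cases of equality for the eigenvalue and singular value maps themselves are studied by Friedland [5] and by Massey, Rios and Stojanoff [13]. We know of no earlier result in which the map is the unknown.

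Three results from other fields are close in spirit. Kleiner and Leeb [8, Theorem 3.1] show that closed top-dimensional subbuildings at infinity of a symmetric space are rigid except in factors of rank one. The same dichotomy appears here, although our hypotheses supply no building and we do not use their theorem. Our Exchange Theorem is a continuous analogue of the Gelfand–Serganova description of Coxeter matroids [1, 6]. Lemma 6.1 is modelled on Gleason's theorem [7].

The proof has four parts. Section 3 shows that a sharp map is a maximum of affine maps indexed by singular frames. Section 4 shows that these frames span a space of block diagonal matrices. Sections 5 and 6 treat the large blocks, and Section 7 the small ones. The classification and its consequences are in Section 8.

## 2. Definitions and Preliminary Results

We give $M_{n,m}$ the inner product $\langle X,Y\rangle=\operatorname{tr}X^TY$, and use the following notation.

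- $C=\{x\in\mathbb R^n: x_1\ge\dots\ge x_n\ge0\}$, and $w$ is a fixed interior point of $C$.
- $\hat x\in C$ is the nonincreasing rearrangement of $|x|$.
- $\omega_j=e_1+\dots+e_j$.
- $x\preceq z$ means $\omega_j^Tx\le\omega_j^Tz$ for all $j$, with no reordering. Equivalently, $y^Tx\le y^Tz$ for all $y\in C$. If in addition $w^Tx=w^Tz$, then $x=z$.
- The *maximum* of a set of vectors is its greatest element in the dominance order $\preceq$.
- $S(k)$ is the space of real symmetric $k\times k$ matrices, and $\lambda$ is the nonincreasing eigenvalue map.

A *frame* is a linear isometry $F\colon\mathbb R^n\to M_{n,m}$ of the form $Fx=\sum_ix_iu_iv_i^T$, where $(u_i)$ and $(v_i)$ are orthonormal families. We write $[F]$ for its range and $F^*$ for its adjoint. Two frames with the same range differ by a signed permutation. Since frames are isometries, $G^*Fy=y$ implies $Gy=Fy$.

The *roots* are the *long* vectors $\pm e_i\pm e_j$ ($i\ne j$) and the *short* vectors $\pm e_i$. A root $\alpha$ is *positive* if $\alpha^Tw>0$, and $s_\alpha$ is the reflection in $\alpha^\perp$. Sums over roots run over positive roots. A frame determines *root spaces* $E_\alpha(F)=E_{-\alpha}(F)$:
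$$E_{e_i-\epsilon e_j}(F)=\mathbb R\,(u_iv_j^T+\epsilon u_jv_i^T)\quad(\epsilon=\pm1),\qquad E_{e_i}(F)=\{u_iz^T: z\perp v_1,\dots,v_n\}.$$
The space $M_{n,m}$ is the orthogonal sum of $[F]$ and the root spaces. We write $X_\alpha$ for the component of $X$ in $E_\alpha(F)$.

Let $R_\alpha(F)$ be the set of frames that agree with $F$ on $\alpha^\perp$. The map $G\mapsto G\alpha$ identifies $R_\alpha(F)$ with the sphere of radius $\|\alpha\|$ in $\mathbb RF\alpha+E_\alpha(F)$. The space $[G]+E_\alpha(G)$ is the same for all $G\in R_\alpha(F)$. We call $G\in R_\alpha(F)$ *oblique* if $G\ne F,Fs_\alpha$.

Uniqueness in the singular value decomposition gives the following. Suppose $Gy=Fy$. If $y$ is orthogonal to no root, then $G=F$. If $y$ is *generic in $\alpha^\perp$*, meaning orthogonal to $\pm\alpha$ and to no other root, then $G\in R_\alpha(F)$.

We need five known results.

**VON NEUMANN'S TRACE THEOREM.** $\langle X,Y\rangle\le\sigma(X)^T\sigma(Y)$.

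**WEAK MAJORIZATION LEMMA** [12, Lemma 7.1]. *For $z\in C$, we have $|x|\prec_wz$ if and only if $y^Tx\le\hat y^Tz$ for all $y\in\mathbb R^n$.*

**STRICT DIFFERENTIABILITY THEOREM** [12, Corollary 3.9]. *If $\phi$ is absolutely symmetric, locally Lipschitz, and strictly differentiable at $\sigma(X)$, then $\phi\circ\sigma$ is strictly differentiable at $X$.*

**TANGENT HALF-SPACES THEOREM** [14, Theorem 18.8]. *A closed convex set with nonempty interior is the intersection of its supporting half-spaces at those boundary points where the supporting half-space is unique.*

**BUSEMANN'S INEQUALITY.** *Let $\phi$ be $\|Y\|$-Lipschitz, with $\phi(X+tY)=\phi(X)+t\|Y\|^2$ for all $t\ge0$. Then $\phi(W)\ge\phi(X)+\langle Y,W-X\rangle$ for all $W$.*

(Let $t\to\infty$ in $\phi(W)\ge\phi(X+tY)-\|Y\|\,\|X+tY-W\|$.)

## 3. Supporting Frames

A frame $F$ *supports* $\Phi$ at $X$ if
$$\Phi(W)\succeq\Phi(X)+F^*(W-X)\qquad\text{for all }W.$$
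Throughout, $f=w^T\Phi$. Clarke regularity is understood as in [3].

**THEOREM 3.1 (Supporting Frames).** *For $\Phi\colon M_{n,m}\to\mathbb R^n$ the following are equivalent.*

(i) *$\Phi$ is sharp.*

(ii) *$\Phi(X+Y)-\Phi(X)\preceq\sigma(Y)$ for all $X,Y$, and for each $X$ equality holds for some $Y$ with $\sigma(Y)=w$.*

(iii) *$\Phi$ has a supporting frame at every point.*

(iv) *$\Phi$ is locally Lipschitz, $D\Phi(X)^*$ is a frame for almost all $X$, and $f$ is Clarke regular.*

*Proof.* Clearly (i) implies (ii).

Assume (ii). Then $y^T\Phi$ is $\|y\|$-Lipschitz for $y\in C$. Starting from $X$, apply the equality case repeatedly, with increments $Y_1,Y_2,\dots$. We get $j\|w\|^2\le\|w\|\,\|Y_1+\dots+Y_j\|$, so all the increments equal one matrix $Fw$. For $z\in C$, choose $j$ with $jw-z\in C$. The inequalities
$$\Phi(X+Fz)-\Phi(X)\preceq z,\qquad\Phi(X+jFw)-\Phi(X+Fz)\preceq jw-z$$
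add up to an equality. Hence
$$\Phi(X+Fz)=\Phi(X)+z\qquad(z\in C).\tag{1}$$
Busemann's Inequality for each $y^T\Phi$, $y\in C$, now gives (iii).

Under (iii) each $\omega_j^T\Phi$ is convex, and (iv) follows.

Assume (iv). The Mean-Value Theorem [3] and the Trace Theorem give $y^T(\Phi(X+Y)-\Phi(X))\le\hat y^T\sigma(Y)$ for all $y$, which is (L). This is the argument of [12]. Every Clarke subdifferential of $f$ contains a matrix of norm $\|w\|$. By regularity, $f$ has slope $\|w\|$ in some direction at every point. So for $\theta<\|w\|$ the function $f-\theta\|\cdot-X\|$ has no local maximum. Maximize it over the ball of radius $\|w\|$ about $X$, and let $\theta\uparrow\|w\|$. This gives $Y$ with $\|Y\|=\|w\|$ and $\|w\|^2\le f(X+Y)-f(X)\le w^T\sigma(Y)$. Thus $\sigma(Y)=w$, and (ii) holds.

Finally, (iii) and (L) give (1) for every supporting frame, and hence (A). □

From now on $\Phi$ is sharp. Let $\Sigma(X)$ be the set of supporting frames at $X$, and put $\Sigma=\bigcup_X\Sigma(X)$. The map $X\mapsto\Sigma(X)$ has closed graph. Each $F\in\Sigma$ determines an affine minorant $\ell_F$ of $\Phi$ with linear part $F^*$, independent of the point of support, and $\Phi=\max_F\ell_F$. The *cell*
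$$\Gamma_F=\{X:F\in\Sigma(X)\}=\{X:f(X)\le w^T\ell_F(X)\}$$
is closed and convex, and $\Gamma_F+FC\subset\Gamma_F$ by (1). If $X(t)$ and $\Phi(X(t))$ are both differentiable at $t$, the support inequality gives
$$\tfrac d{dt}\Phi(X(t))=F^*X'(t)\qquad\text{for all }F\in\Sigma(X(t)).\tag2$$

**LEMMA 3.2 (Homogeneous Limits).** *The directional derivative and the recession map $\Phi_\infty(W)=\lim_{t\to\infty}\Phi(tW)/t$ satisfy*
$$\Phi'(X;W)=\max_{F\in\Sigma(X)}F^*W,\qquad\Phi_\infty(W)=\max_{F\in\operatorname{cl}\Sigma}F^*W.$$
*Both are sharp maps of $W$, with sets of supporting frames $\Sigma(X)$ and $\operatorname{cl}\Sigma$ respectively.*

*Proof.* For $F_t\in\Sigma(X+tW)$ we have $\Phi(X+tW)-\Phi(X)\preceq tF_t^*W$. Take cluster points of $F_t$ as $t\downarrow0$ or $t\to\infty$. The reverse inequalities come from the affine minorants.

Suppose $W\mapsto\max_{F\in\Delta}F^*W$ is defined everywhere, for some set of frames $\Delta$. It is sharp by Theorem 3.1(iii). If $G$ supports it, then its value at $Gw$ is $w$. So $F^*Gw=w$ for some $F\in\Delta$, and $G=F$. □

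In particular $\partial(y^T\Phi)(X)=\operatorname{conv}\Sigma(X)y$ for $y\in C$, and $\Phi(X+W)\preceq\Phi(X)+\Phi_\infty(W)$.

**LEMMA 3.3 (Squeezing).** *Let $y$ be generic in $\alpha^\perp$. There is $\varepsilon>0$, depending only on $y$, with the following property. If $X\pm Fy\in\Gamma_F$, $Z\in\mathbb RF\alpha+E_\alpha(F)$ and $\|Z\|\le\varepsilon$, then $\Sigma(X+Z)\subset R_\alpha(F)$.*

*Proof.* Put $\kappa=\hat y^T\sigma$. By (L),
$$\|y\|^2-\kappa(Fy-W)\le y^T(\Phi(X+W)-\Phi(X))\le\kappa(Fy+W)-\|y\|^2\qquad\text{for all }W.$$
Write $Z=sF'\alpha$ with $F'\in R_\alpha(F)$, so that $Fy\pm Z=F'(y\pm s\alpha)$. Near $y$, the function $x\mapsto\hat y^T\hat x$ equals $y^Tx$. So for small $s$, the function $\kappa$ has value $\|y\|^2$ at $Fy\pm Z$ and is differentiable there. Its gradient is $F'y=Fy$, which is a subgradient by the Trace Theorem.

The two bounds therefore agree to first order at $W=Z$, and $y^T\Phi$ has gradient $Fy$ at $X+Z$. For $G\in\Sigma(X+Z)$, equation (1) gives $G^*Fy=y$. Hence $G\in R_\alpha(F)$. □

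## 4. Exchange and Block Structure

Fix $F\in\Sigma$ and a positive root $\alpha$, and put $\Sigma_\alpha(F)=\Sigma\cap R_\alpha(F)$. Let $G\ne F$ lie in $\Sigma_\alpha(F)$, and let $\theta_G$ be the angle between $G\alpha$ and $F\alpha$. The inequality $w^T\ell_G(X)\le w^T\ell_F(X)$ has the form
$$\langle G\alpha,X_\alpha\rangle-b_G\le(1-\cos\theta_G)\langle F\alpha,X\rangle$$
for a constant $b_G$. Together, these inequalities say that $\langle F\alpha,X\rangle\ge\rho_\alpha(X_\alpha)$, where $\rho_\alpha$ is the extended-real convex function
$$\rho_\alpha(Z)=\sup_{G\in\Sigma_\alpha(F)\setminus\{F\}}\frac{\langle G\alpha,Z\rangle-b_G}{1-\cos\theta_G}.$$

**THEOREM 4.1 (Exchange).** *For $F\in\Sigma$,*
$$\Gamma_F=\{X:\langle F\alpha,X\rangle\ge\rho_\alpha(X_\alpha)\text{ for all positive roots }\alpha\}.$$

*Proof.* Call the right-hand side $Q_F$. It contains $\Gamma_F$.

*Step 1: the two sets agree on $X+[F]$ whenever $X\in\Gamma_F$.* The closed convex set $\Delta=\{z:X+Fz\in\Gamma_F\}$ contains $C$. Let $z$ be a boundary point with a unique outer unit normal $\nu$. For $t>0$ choose $G_t\in\Sigma(X+F(z+t\nu))$, and put $A_t=F^*G_t-I\ne0$.

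For $y\in\operatorname{int}C$, the affine function $z'\mapsto y^T(\ell_{G_t}-\ell_F)(X+Fz')$ is nonpositive on $\Delta$ and positive at $z+t\nu$. So the direction of its gradient $A_ty$ tends to $\nu$ as $t\downarrow0$. Any cluster point $A$ of $A_t/\|A_t\|$ therefore has range $\mathbb R\nu$.

The entries of $F^*G_t$ have the form $(u_i^Tu_j')(v_i^Tv_j')$. Their absolute row and column sums are at most one. Hence $A_t$ and $A$ are diagonally dominant by rows and by columns. If $\nu_i\ne0$, then row $i$ of $A$ is nonzero, so $A_{ii}\ne0$. Column $i$ then gives $|\nu_i|\ge\sum_{j\ne i}|\nu_j|$. This holds for all $i$ in the support of $\nu$, so $\nu$ is parallel to a root.

By the Tangent Half-Spaces Theorem, $\Delta$ is a polyhedron. Since $\Delta+C\subset\Delta$, its facet inequalities have the form $\alpha^Tz\ge r_\alpha$ with $\alpha$ positive. Let $z$ be in the relative interior of such a facet. Lemma 3.3 applies at $X+Fz$ with a small $y$. So for small $s>0$, the point $X+F(z-s\alpha)$ is supported by a frame in $\Sigma_\alpha(F)$, but not by $F$. It therefore violates the $\alpha$-inequality of $Q_F$. Thus that inequality implies the facet inequality, and Step 1 follows.

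*Step 2.* Let $X\in\Gamma_F$ and $X'\in Q_F$. Choose $x$ with $\alpha^Tx>\max\{\rho_\alpha(X_\alpha),\rho_\alpha(X'_\alpha)\}$ for all positive $\alpha$. On the box
$$\mathcal P=Fx+\sum_\alpha[X_\alpha,X'_\alpha],$$
all the inequalities of $Q_F$ hold with uniform slack. By Step 1, the corner $Fx+\sum X_\alpha$ lies in $\Gamma_F$. Also by Step 1, each $W\in\mathcal P\cap\Gamma_F$ satisfies $W\pm Fy\in\Gamma_F$ for all $y$ in a fixed ball.

Suppose $W+Z\in\mathcal P$, where $Z\in E_\alpha(F)$ is shorter than a fixed constant. By Lemma 3.3, a frame in $\Sigma_\alpha(F)$ supports $\Phi$ at $W+Z$. Since $W+Z\in Q_F$, so does $F$. Finitely many such moves reach $Fx+\sum X'_\alpha$, and Step 1 gives $X'\in\Gamma_F$. □

Let $\mathcal Q$ be the span of the ranges of all frames in $\Sigma$. Then $\Phi(X)$ depends only on the projection of $X$ onto $\mathcal Q$. For $F\in\Sigma$, let $T_\alpha(F)$ be the span of the components $(G\alpha)_\alpha$, $G\in\Sigma_\alpha(F)$. We claim that
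$$\mathcal Q=[F]\oplus\bigoplus_\alpha T_\alpha(F)\qquad\text{for every }F\in\Sigma.\tag3$$
The right side lies in $\mathcal Q$. If $W$ is orthogonal to it, Theorem 4.1 shows that $\Gamma_F$ contains a line with direction $W$. On that line $\ell_G\preceq\ell_F$ for each $G\in\Sigma$, so $G^*W=F^*W=0$. This proves (3).

In particular $T_\alpha(F)=\mathcal Q\cap E_\alpha(F)$. Call $\pm\alpha$ *thick* for $F$ if $T_\alpha(F)\ne0$, that is, if $\Sigma_\alpha(F)$ contains an oblique frame.

A subset of $\bigoplus_{\gamma\ne\alpha}E_\gamma(F)$ *splits for $F$* if it is the sum of its projections onto these root spaces.

**LEMMA 4.2 (Oblique Frames).** *Let $F'\in R_\alpha(F)$ be oblique. Let $\mathcal L\subset\bigoplus_{\gamma\ne\alpha}E_\gamma(F)$ be a subspace that splits for both $F$ and $F'$. Write $E_\gamma=E_\gamma(F)$ and $Z_j=\{z:u_jz^T\in\mathcal L\cap E_{e_j}\}$.*

(i) *If $\alpha=e_i-\epsilon e_j$, then $Z_i=Z_j$. Moreover, for $l\ne i,j$ and $\epsilon'=\pm1$, $\mathcal L$ contains $E_{e_j-\epsilon'e_l}$ if and only if it contains $E_{e_i-\epsilon\epsilon'e_l}$.*

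(ii) *Let $\alpha=e_i$, and write $F'e_i=u_i(cv_i+sz)^T$ with $z$ a unit vector orthogonal to $v_1,\dots,v_n$. For $j\ne i$, either $\mathcal L$ contains both spaces $E_{e_i\pm e_j}$ and $z\in Z_j$, or it contains neither and $z\perp Z_j$.*

(iii) *If $\beta\ne\pm\alpha$ and $\beta^T\alpha\ne0$, then no nonzero element of $E_\beta$ lies in a root space of $F'$.*

*Proof.* (i) Changing the sign of $v_j$, assume $\epsilon=1$. Then $F'$ is obtained by rotating $(u_i,u_j)$ and $(v_i,v_j)$ through a common angle, with cosine $c$ and sine $s$, where $cs\ne0$. For $p=i,j$, put either $a_p=u_pv_l^T+\epsilon'u_lv_p^T$ or $a_p=u_pz^T$. The corresponding element for $F'$ is $a_i'=ca_i+sa_j$. If $a_i\in\mathcal L$, projecting onto the root spaces of $F'$ gives $a_i'\in\mathcal L$. Hence $a_j\in\mathcal L$. The converse is symmetric.

(ii) Here $s\ne0$. Put $p=u_iv_j^T$, $q=u_jv_i^T$, $r=u_jz^T$ and $q'=cq+sr$. The spaces $E_{e_i\pm e_j}$ are spanned by $p\mp q$ for $F$, and by $p\mp q'$ for $F'$. If the second alternative fails, $\mathcal L$ contains $p+q$, or $p-q$, or some $u_jz'^T\in E_{e_j}$ with $z^Tz'\ne0$. Each of these has nonzero inner product with both $p+q'$ and $p-q'$. So $p,q'\in\mathcal L$. Projecting onto the root spaces of $F$ gives $p\pm q,\ r\in\mathcal L$.

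(iii) The span of such an element would split for both frames, contradicting (i) or (ii). □

**THEOREM 4.3 (Block Structure).** *After orthogonal changes of the row and column bases, $\mathcal Q$ is the space of block diagonal matrices $\operatorname{Diag}(X^1,\dots,X^r)$, possibly followed by zero columns. Each block ranges independently over a space $M_{k,l}$ with $k\le l$, or over a space $S(k)$.*

*Proof.* Fix $F\in\Sigma$ and write $T_{e_i}(F)=\{u_iz^T:z\in Z_i\}$. By (3), Lemma 4.2 applies to $\bigoplus_{\gamma\ne\alpha}T_\gamma(F)$ and every oblique $F'\in\Sigma_\alpha(F)$.

Write $i\sim j$ if $i=j$ or one of $e_i\pm e_j$ is thick. By part (i), this is an equivalence relation, and $Z_i$ is constant on classes. By part (ii), the spaces $Z_i$ of different classes are orthogonal.

Suppose both roots $e_i\pm e_j$ are thick for one pair in a class. By (i) the same holds for all pairs in the class. By (ii) this is the case whenever the class has at least two elements and $Z_i\ne0$. Such a class contributes a full block, as does a singleton.

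In any other class $Z_i=0$. Fix $i$ in the class, and change signs of the $v_j$ so that each $e_i-e_j$ is thick. By (i), all differences of indices in the class give thick roots. This class contributes a symmetric block. □

We call the blocks $S(k)$ with $k\ge3$, and $M_{k,l}$ with $k\ge2$ and $l\ge3$, *rigid*. The *flexible factors* are the following subspaces of the other blocks:

- a block $M_{1,l}$ with $l\ge2$;
- the traceless part of a block $S(2)$;
- in a block $M_{2,2}$, the plane spanned by the rotations and the plane spanned by the reflections.

For $F\in\Sigma$, each $Fe_i$ has rank one and so lies in a single block. A flexible factor has the form $\mathbb RF\alpha+T_\alpha(F)$, where the positive root $\alpha$ is orthogonal to all other positive thick roots.

**LEMMA 4.4 (Rays).** *Let $F\in\Sigma(X)$, and let $Y\in[F]$ have rank one or lie in a flexible factor. Assume*
$$\langle F\gamma,Y\rangle\ge0\quad\text{for all positive roots }\gamma\text{ that are thick for }F.\tag4$$
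*Then the ray $X+\mathbb R_+Y$ is a finite union of intervals, each lying in a cell $\Gamma_{F'}$ where $[F']=[F]$ and $F'$ satisfies (4).*

*Proof.* Suppose the ray leaves $\Gamma_F$. By Theorem 4.1, it does so through the inequality of a positive root $\beta$ with $\langle F\beta,Y\rangle<0$. This root is not thick, so $\Sigma_\beta(F)=\{F,Fs_\beta\}$. Thus $F'=Fs_\beta$ supports $\Phi$ at the exit point, and $\langle F'w,Y\rangle>\langle Fw,Y\rangle$. There are finitely many frames with range $[F]$, so it suffices to check (4) for $F'$.

The thick roots $\gamma'$ of $F'$ with $\langle F'\gamma',Y\rangle>0$ are the roots $s_\beta\gamma$, where $\gamma$ is thick for $F$ and $\langle F\gamma,Y\rangle>0$. Such a $\gamma$ is positive. We claim that $\beta^T\gamma\le0$. If $Y$ is a multiple of $Fe_i$, then $\beta_i$ and $\gamma_i$ have opposite signs, which gives the claim. If $Y$ lies in a flexible factor, it is a positive multiple of $F\gamma$, and the claim is clear. Hence $s_\beta\gamma\in\gamma+\mathbb R_+\beta$ is positive. □

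## 5. Rigid Blocks – the Homogeneous Case

In this section and the next, $V$ is a rigid block. The group $K$ is $SO(k)\times SO(l)$ if $V=M_{k,l}$, and $SO(k)$ if $V=S(k)$. It acts on $V$ in the usual way, and trivially on $V^\perp$. If $F$ is a frame with range in $\mathcal Q$, so is $gF$ for $g\in K$.

Fix $F\in\Sigma$. The *roots of $V$* are the positive thick roots with $T_\alpha=T_\alpha(F)\subset V$. Each is nonorthogonal to another one. The Lie algebra of $K$ decomposes as $\mathfrak k=\mathfrak k_0\oplus\bigoplus_\alpha\mathfrak k_\alpha$, over the roots of $V$. This is the restricted root decomposition [9].

Explicitly, choose bases in which $F$ is diagonal, and let $J_{ij}=e_ie_j^T-e_je_i^T$. For $V=M_{k,l}$, the space $\mathfrak k_{e_i\mp e_j}$ is spanned by $(J_{ij},\pm J_{ij})$. The space $\mathfrak k_{e_i}$ is spanned by the $(0,J_{ip})$ with $p>k$, and $\mathfrak k_0=\mathfrak{so}(l-k)$. For $V=S(k)$, the root spaces are the lines $\mathbb RJ_{ij}$. The following facts can be read off.

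**(K1)** $\mathfrak k_0$ annihilates $[F]$. For $\xi\in\mathfrak k_\alpha$ we have $\xi Fy=(\alpha^Ty)\tilde\xi$, where $\xi\mapsto\tilde\xi$ is an isomorphism onto $T_\alpha$. The set $\exp(\mathfrak k_\alpha)F$ lies in $R_\alpha(F)$ and contains $Fs_\alpha$.

**(K2)** For $\alpha\ne\beta$, we have $\mathfrak k_\alpha T_\beta\subset T_{\alpha+\beta}+T_{\alpha-\beta}$ and $[\mathfrak k_\alpha,\mathfrak k_\beta]\subset\mathfrak k_{\alpha+\beta}+\mathfrak k_{\alpha-\beta}$. Here signs of indices are ignored, and terms not indexed by roots of $V$ are zero.

**(K3)** For each $\beta$, the spaces $\mathfrak k_\alpha$ with $\alpha\ne\beta$ generate $\mathfrak k$.

Property (K3) is the one that fails for the smaller blocks.

**LEMMA 5.1 (Doubly Split Sets).** *Let $F'\in R_\alpha(F)$ be oblique. Let $A$ be a convex set containing $0$ that splits for both $F$ and $F'$. Then $\operatorname{span}A$ splits for both frames. If $\beta\ne\pm\alpha$ and $\beta^T\alpha\ne0$, the projection $A_\beta$ of $A$ onto $E_\beta(F)$ is a subspace.*

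*Proof.* The first claim is clear. If $A_\beta$ is not a subspace, its closure has a relative boundary point with a unique unit normal $\nu\in\operatorname{span}A_\beta$. Add to this point relative interior points of the other summands. At the resulting point, the normal cone to $\operatorname{cl}A$ within $\operatorname{span}A$ is $\mathbb R_+\nu$. This cone splits for $F'$, contradicting Lemma 4.2(iii). □

**THEOREM 5.2 (Homogeneous Invariance).** *If $\Phi$ is positively homogeneous, then $K\Sigma=\Sigma$.*

*Proof.* Here $\Sigma=\Sigma(0)$ is closed, $\ell_F=F^*$, and all $b_G$ vanish. For $F\in\Sigma$, define the convex cones
$$N_\alpha(F)=\{Z\in T_\alpha(F):\rho_\alpha(Z)<\infty\}.$$
We show that $N_\alpha(F)=0$ for all roots of $V$.

Fix a thick root $\alpha$ and a nonzero $Z\in T_\alpha$. Put
$$O=\bigoplus_{\gamma\ne\alpha}T_\gamma,\qquad N(F)=\bigoplus_{\gamma\ne\alpha}N_\gamma(F),\qquad A=\{W\in O:Fw+W\in\Gamma_F\}.$$
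By Theorem 4.1, $A$ splits for $F$ and generates the cone $N(F)$.

*Claim. There is $F'\in\Sigma_\alpha(F)$ with $\langle F'\alpha,Z\rangle\ne0$ such that $N(F)$ splits for $F'$. If $F$ is isolated in $\Sigma_\alpha(F)$, then $A$ also splits for $F'$.*

Replacing $Z$ by $-Z$ if necessary, some $G\in\Sigma_\alpha(F)$ has $\langle G\alpha,Z\rangle>0$. Let $s_0$ be the infimum of $\langle(F-G)\alpha,Fw\rangle/\langle G\alpha,Z\rangle$ over such $G$. Take a convergent minimizing sequence.

Suppose first that its limit $F'$ differs from $F$. Then $\langle F'\alpha,Z\rangle>0$, and $F'$ attains the infimum. By Theorem 4.1, both $F$ and $F'$ support $\Phi$ at $X=Fw+s_0Z$. Both adjoints vanish on $O$. So for $W\in O$,
$$W\in A\iff X+W\in\Gamma_F\iff X+W\in\Gamma_{F'}.$$
Theorem 4.1 for $F'$ shows that $A$ splits for $F'$, and hence so does $N(F)$.

Suppose instead that the limit is $F$. Fix $y$ generic in $\alpha^\perp$ with $w/2\pm y\in C$, and let $\varepsilon$ be as in Lemma 3.3. Take a term $F'$ of the sequence with $\|(F'-F)w\|\le\varepsilon$. Let $W\in N(F)$, scaled so that $Fw/2+W\in\Gamma_F$. Lemma 3.3 at $Fw+W$ shows that some $G\in R_\alpha(F)$ supports $\Phi$ at $F'w+W$. But
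$$\langle Gw,F'w+W\rangle\le\|w\|^2=\langle F'w,F'w+W\rangle.$$
So $F'$ supports there too, and $W\in N(F')$. By symmetry $N(F)=N(F')$. This proves the Claim.

By the Claim and Lemma 5.1, $N_\beta=N_\beta(F)$ is a subspace for every root $\beta$ of $V$.

Suppose $N_\alpha\ne0$ for a long root $\alpha$ of $V$. Then $N_\alpha=T_\alpha$, so $\rho_\alpha$ is finite on $T_\alpha$. This bounds $\sin\theta_G/(1-\cos\theta_G)$, so $F$ is isolated in $\Sigma_\alpha(F)$. By the Claim and Lemma 5.1, $A_\beta$ is a subspace for each root $\beta\ne\alpha$ of $V$ not orthogonal to $\alpha$. But $A_\beta=\{W\in T_\beta:\rho_\beta(W)\le\beta^Tw\}$ contains no line, by the definition of $T_\beta$. Hence $N_\beta=0$ for all such $\beta$.

Now apply the Claim with one such $\beta$ in place of $\alpha$, and apply Lemma 4.2 to the span of $\bigoplus_{\gamma\ne\beta}N_\gamma$. This span contains $T_\alpha$. The lemma produces a root $\gamma\ne\alpha$, not orthogonal to $\alpha$, with $N_\gamma\ne0$. This is a contradiction.

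Suppose next that $0\ne u_jz'^T\in N_{e_j}$ for a short root of $V$. Take another short root $\alpha=e_i$ of $V$, and apply the Claim with $Z=u_iz'^T$. Lemma 4.2(ii) gives $N_{e_i+e_j}\ne0$, which we have just excluded.

So $N_\alpha(F)=0$ for all $F\in\Sigma$ and all roots $\alpha$ of $V$. The closed set $\{G\alpha:G\in\Sigma_\alpha(F)\}$ lies in the sphere of radius $\|\alpha\|$ in $\mathbb RF\alpha+T_\alpha(F)$, and has at least two points. Suppose it misses a point $Y$ of that sphere, and let $G\alpha$ be a nearest point to $Y$. Then $Y\ne\pm G\alpha$, and the component of $Y$ in $T_\alpha(G)$ is a nonzero element of $N_\alpha(G)$. This is impossible.

Thus $\exp(\mathfrak k_\alpha)F\subset\Sigma$. Applying this at each $gF\in\Sigma$ shows that $\{g\in K:gF\in\Sigma\}$ is stable under right multiplication by each $\exp\mathfrak k_\alpha$. By (K3), it is all of $K$. □

By Lemma 3.2, it follows that $\Phi_\infty$ is $K$-invariant for every sharp map $\Phi$.

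## 6. Rigid Blocks – the General Case

Fix $F\in\Sigma$. Put $I=\{i:Fe_i\in V\}$, and let $L\colon\mathbb R^I\to V$ be the restriction of $F$.

### 6.1. A lemma of Gleason type

**LEMMA 6.1.** *Let $N\subset\mathbb R^I$ be an open ball, and let $\chi$ be a convex function on $V$, finite on a neighbourhood of $KLN$. Suppose $\chi(gLy)=H(g)^Ty$ for all $g\in K$ and $y\in N$. Then $H(g)=(gL)^*B+x$ for some $B\in V$ and $x\in\mathbb R^I$.*

*Proof.* The map $H$ is Lipschitz. Fix $y_0\in N$, and let $Z(g)$ be the subgradient of least norm of $\chi$ at $gLy_0$. It is bounded and measurable in $g$. Since $\chi$ is linear on $gLN$, we have
$$H(g)=(gL)^*Z(g).\tag5$$
Consequently $\chi\ge\langle Z(g),\cdot\rangle$, with equality on $gLN$.

Let $\partial_\xi$ be the left-invariant derivative on $K$ along $\xi\in\mathfrak k$. For $y\in N$, the function $g'\mapsto H(g')^Ty-\langle Z(g),g'Ly\rangle$ is minimal at $g$. So $\partial_\xi H=(g\xi L)^*Z$ almost everywhere. Define the distributions $A(\xi)=g^{-1}\partial_\xi Z$. Differentiating (5) gives $L^*A(\xi)=0$. The identity $[\partial_\xi,\partial_\eta]=\partial_{[\xi,\eta]}$ gives
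$$\xi A(\eta)-\eta A(\xi)+\partial_\xi A(\eta)-\partial_\eta A(\xi)=A([\xi,\eta]).\tag6$$

Take $\xi\in\mathfrak k_\alpha$ and $\eta\in\mathfrak k_\beta$ with $\beta\ne\alpha$, allowing $\beta=0$. Apply $L^*$ to (6). By (K1),
$$\langle\tilde\xi,A(\eta)\rangle\,\alpha=\langle\tilde\eta,A(\xi)\rangle\,\beta,$$
where the right side is zero if $\beta=0$. Both sides must vanish. Hence $A(\mathfrak k_0)=0$, and $A(\eta)$ takes values in $T_\beta$ for $\eta\in\mathfrak k_\beta$.

Now project (6) onto $T_\beta$. By (K2), only one term survives, and $\partial_\xi A(\eta)=0$. This holds for all $\xi\in\mathfrak k_\alpha$ with $\alpha\ne\beta$. By (K3), each $A(\eta)$ is constant.

After a change on a null set, $Z$ is therefore smooth. For each $g_0$, the function $g\mapsto Z(g_0g)-g_0Z(g)$ has zero derivatives. Its value is its average, namely $B-g_0B$, where $B$ is the Haar average of $Z$. So $Z(g)=B+gY$ with $Y=Z(1)-B$. Since $L^*\xi Y=L^*A(\xi)=0$ for all $\xi$, the matrix $Y$ is orthogonal to every $T_\alpha$. Thus $Y=Lx$, and (5) gives the result. □

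### 6.2. Finding the centre

Write $X_V$ for the projection of $X$ onto $V$.

**PROPOSITION 6.2 (Orbits of Frames).** *Let $F\in\Sigma(X)$. Then $KF\subset\Sigma$, and there is $B\in V$ such that $X_V-B\in[F]$ and $\ell_{gF}(B)$ is independent of $g\in K$.*

*Proof.* The sharp maps $\Phi_t(W)=(\Phi(X+tW)-\Phi(X))/t$ converge locally uniformly to $\Phi_\infty$, and $\Phi_t(Fx)=x$ on $C$. It suffices to prove the statement for one $\Phi_t$ at the point $0$.

Let $w_I$ be the restriction of $w$ to $I$. Put $Y_0=Lw_I$ and $X'=Fw-Y_0$.

*Step 1: a level set near an orbit.* By invariance, $\Phi_\infty(gFx)=x$ for $x\in C$. So $gF$ is the only supporting frame of $\Phi_\infty$ at $gFw$. By compactness, for large $t$ all supporting frames $G$ of $\Phi_t$ at points near $gFw$ are close to $gF$, uniformly in $g$. For such $G$ we have $Ge_i\in V$ when $i\in I$, and $Ge_i\perp V$ otherwise. The group $K$ is connected. So (2) shows that, for $Z\in V$ near $KY_0$ and $W'\in V^\perp$ near $X'$,
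$$\Phi_t(Z+W')=\Phi_t(Z+X')+\Phi_t(Y_0+W')-w.\tag7$$
It also shows that the components of $\Phi_t(Z+X')$ outside $I$ are those of $w$.

For $t\le\infty$ consider the convex set
$$D_t=\{Z\in V:\phi_j(Z)\le0\text{ for }j\in I\},\qquad\phi_j(Z)=\omega_j^T(\Phi_t(Z+X')-w).$$
The point $(1-\delta)Y_0$, for small $\delta>0$, is a Slater point for all $t$. So $Z\in D_t$ maximizes $\langle Y,\cdot\rangle$ over $D_t$ exactly when
$$Y\in\sum_{j\in I}\mu_j\,\partial\phi_j(Z)\quad\text{for some }\mu_j\ge0\text{ with }\mu_j\phi_j(Z)=0.\tag8$$

Let $Y$ and $Z$ be near $gY_0$, and let $t$ be large. Then $\partial\phi_j(Z)=\operatorname{conv}\{(G\omega_j)_V:G\in\Sigma(Z+X')\}$ is close to $(gF\omega_j)_V$, where the frames are those of $\Phi_t$. The matrices $(gF\omega_j)_V$, $j\in I$, are linearly independent, and $gY_0$ is a strictly positive combination of them. So (8) forces all $\mu_j>0$, and hence
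$$\Phi_t(Z+X')=w.\tag9$$

For $t=\infty$, condition (8) holds with $Y=Z=gY_0$. By (9), any nearby maximizer lies in $KY_0$, and so equals $gY_0$. The set of maximizers is convex, so $gY_0$ is the only one.

Uniqueness and the Slater condition imply that, for large $t$ and $Y$ near $gY_0$, maximizers over $D_t$ exist and are all near $gY_0$. Indeed, $gY_0$ is a limit of points of $D_t$. If there were points at least as good at a fixed distance, convexity and a limit would give a second maximizer over $D_\infty$. These statements are uniform in $g$.

Fix such a $t$, and write $\Phi=\Phi_t$ and $D=D_t$. Fix a small ball $N$ about $w_I$, so that all this applies to $Y$ in the open subset $U=KLN$ of $V$. For $Y=gLy\in U$, put $s(Y)=y$ and $L_Y=gL$. These are the nonzero singular values and the singular frame of $Y$. They are smooth on $U$, and $Ds(Y)=L_Y^*$.

*Step 2: the support function $\chi$ of $D$ is linear on each set $gLN$.* Let $Z$ be a maximizer for $Y\in U$, and let $\mathcal Q_Z$ be the span of the ranges of the frames in $\Sigma(Z+X')$. By Lemma 3.2 and Theorem 4.3, $\mathcal Q_Z$ is a space of block diagonal matrices of the kind described there. So it is closed under the maps $Y\mapsto Y(Y^TY)^r$. It contains $Y$, by (8). The nonzero singular values of $Y$ are distinct, so $\mathcal Q_Z$ contains the range of $L_Y$.

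Let $\Pi$ be the metric projection of $V$ onto $D$. On the open set of $W\in V$ with $Y=W-\Pi W\in U$, define $\Theta(W)=s(Y)$. The point $\Pi W$ is a maximizer for $Y$, so $\Phi(\Pi W+X')=w$ by (9). Wherever $\Pi$ is differentiable, (2) shows that the range of $D\Pi$ is orthogonal to $\mathcal Q_{\Pi W}$. Hence $L_Y^*D\Pi=0$, and $D\Theta=L_Y^*$ almost everywhere. This expression is continuous. So $\Theta$ is $C^1$ and locally $1$-Lipschitz.

Take $z\in\mathbb R^I$ with distinct nonzero absolute values, and a local solution of $\dot W=L_Yz$. It has speed $\|z\|$, and $\dot\Theta=z$ along it. It must therefore be a straight line. So $L_Yz$ is constant along it, and hence so is $L_Y$. Then $Y=L_Y\Theta$ moves with the same velocity as $W$, and $\Pi W$ is constant.

Start this curve at $W=Z+Y$. We find that $Z$ is also a maximizer for $Y+\theta L_Yz$, for small $\theta$ of either sign. The normal cone to $D$ at $Z$ is convex, so it contains a neighbourhood of $Y$ in the range of $L_Y$. Thus $\chi$ is locally linear on $gLN$, and so linear there.

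*Step 3.* By Lemma 6.1, $\chi(Y)=\langle B,Y\rangle+x^Ts(Y)$ on $U$. The maximizer for $gY_0$ is the gradient $Z(g)=B+gLx$. Condition (8) holds with $Y=Z=Y_0$, so $Z(1)=Y_0$ and $B\in[F]$.

Suppose $\alpha^Tx=0$ for a root $\alpha$ of $V$. Take $g\in\exp\mathfrak k_\alpha$ with $gF=Fs_\alpha$. Then $Z(g)=Y_0$, although $Z(g)$ is near $gY_0=Ls_\alpha w_I$. This is impossible. So by (K1), the tangent space of the orbit $\{Z(g):g\in K\}$ at $Z(g)$ is the orthogonal complement in $V$ of the range of $gL$.

Let $G\in\Sigma(Z(g)+X')$. By (9) and (2), $G^*$ annihilates this tangent space. For $i\in I$, the unit rank-one matrix $Ge_i$ thus lies in the range of $gL$. It is close to $gFe_i$, so it equals $gFe_i$.

In (7), apply the support inequality of $G$ to the first term and that of $F$ at $Fw$ to the second. This shows that $gF$ supports $\Phi$ at $Z(g)+X'$ locally, and so globally by convexity. Finally,
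$$\ell_{gF}(B)=w-(gF)^*(gLx+X')=w-F^*(Lx+X'),$$
which is independent of $g$. □

**THEOREM 6.3 (Invariance).** *There is $B\in V$ such that $\Phi(B+gW)=\Phi(B+W)$ for all $g\in K$ and $W\in M_{n,m}$.*

*Proof.* Let $\mathcal O$ be the $K$-orbit of a rank-one matrix in $V$. The map $\Phi_\infty$ has a constant value $y$ on $\mathcal O$. Define
$$\eta(Y)=\sup_W\{\langle Y,W\rangle-y^T\Phi(W)\}\qquad(Y\in\mathcal O).$$

Let $F\in\Sigma(X)$, and let $Y$ maximize $\langle Fw,\cdot\rangle$ on $\mathcal O$. By (K1), the first-order condition gives $Y\in[F]$, and comparison with the reflections gives (4). By Lemma 4.4, a terminal part $X_1+\mathbb R_+Y$ of the ray from $X$ lies in a cell $\Gamma_{F'}$ with $[F']=[F]$. So $F'^*Y=y$, that is, $Y=F'y$. Let $B$ be given by Proposition 6.2 for $F'$ and $X_1$. Then $X_V-B\in[F]$.

Take $g\in K$ and $W\in\Gamma_{gF'}$. For $t\ge0$,
$$\ell_{gF'}(W+tgY)=\Phi(W)+ty=\Phi(W)+\Phi_\infty(tgY)\succeq\Phi(W+tgY).$$
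So equality holds. By (L), $y^T\Phi$ is $\|y\|$-Lipschitz. Busemann's Inequality shows that the supremum $\eta(gY)$ is attained at $W$. Hence
$$\eta(gY)=\langle gY,W\rangle-y^T\ell_{gF'}(W)=\langle gY,B\rangle-y^T\ell_{gF'}(B).$$

Thus $\eta-\langle\cdot,B\rangle$ is constant on $\mathcal O$. The function $\eta$ does not depend on $X$ or $F$. This determines $B$ if $V=M_{k,l}$. If $V=S(k)$, it determines $B$ up to a multiple of the identity block, which lies in every $[F]$.

So a single $B$ satisfies $X_V-B\in[F]$ for all $X$ and all $F\in\Sigma(X)$. By (K1), $F^*\xi(X-B)=0$ for all $\xi\in\mathfrak k$. By (2), $\Phi$ is constant along each curve $t\mapsto B+e^{t\xi}W$. □

## 7. Flexible Factors

An *eikonal function* on a Euclidean space is a convex function with a subgradient of norm one at every point. It is $1$-Lipschitz, and it increases at unit rate along the ray given by any such subgradient. There are many: any finite maximum of affine functions with unit gradients is one.

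**THEOREM 7.1 (Flexible Factors).** *Let $V$ be a flexible factor. There is an eikonal function $\varphi$ on $V$ such that*
$$\Phi(Z+X')=\psi_{X'}(\varphi(Z))\qquad(Z\in V,\ X'\in V^\perp),$$
*where each curve $\psi_{X'}$ is increasing for $\preceq$.*

*Proof.* For $F\in\Sigma$, write $V=\mathbb RF\alpha+T_\alpha(F)$ with $\alpha$ positive. Put $a_F=\alpha/\|\alpha\|$ and $\nu_F=Fa_F$. Then
$$F^*Z=\langle\nu_F,Z\rangle\,a_F\qquad(Z\in V).\tag{10}$$
Fix $X'$. By Lemma 4.4, each $Z\in V$ is the origin of a ray $Z+t\nu$, with $\|\nu\|=1$, along which $\Phi(\cdot+X')$ traces a polygonal path at unit speed. The path has finitely many edges, and their directions are positive roots.

Put $h=f(\cdot+X')$ on $V$. The function $h$ is not bounded above on any line. Otherwise the direction $Z$ of the line would satisfy $\langle Fw,Z\rangle=0$ for all $F\in\Sigma$. By (10) this gives $F^*Z=0$, contradicting $V\subset\mathcal Q$.

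For $c>\inf h$, the level set $\{h=c\}$ is thus the boundary of a convex set that has interior and contains no line. As $\dim V\ge2$, any two points of the level set are joined within it by a Lipschitz path. Along such a path, (2) and (10) show that $\Phi(\cdot+X')$ is constant. So $\Phi(Z+X')$ is determined by $h(Z)$. Following the rays shows that this also holds at minimizers of $h$.

The image of $\Phi(\cdot+X')$ is therefore a simple curve, increasing for $\preceq$, and each ray traces a terminal part of it. Let $a$ be the unit direction of its last edge. Parametrize the curve by arc length as $\psi_{X'}$, normalized so that $a^T\psi_{X'}(s)=s$ for large $s$. Define $\varphi_{X'}$ by $\Phi(Z+X')=\psi_{X'}(\varphi_{X'}(Z))$.

Since $\Phi$ is $1$-Lipschitz, it does not increase the length of segments. So $\varphi_{X'}$ is $1$-Lipschitz. It increases at unit rate along each of our rays. By Busemann's Inequality, it is an eikonal function.

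Now take another $X''\in V^\perp$. Since $a=\Phi_\infty(\nu)$, the curve for $X''$ has the same last direction. For large $t$, Busemann's Inequality for $a^T\Phi$ gives
$$\varphi_{X''}(Z)+t\ge\varphi_{X''}(Z+t\nu)=a^T\Phi(Z+t\nu+X'')\ge a^T\Phi(Z+t\nu+X')=\varphi_{X'}(Z)+t.$$
By symmetry, $\varphi_{X'}=\varphi_{X''}$. □

## 8. The Converse to Lidskii's Theorem

For a square matrix $Z$ of order $k$, let $\tau(Z)$ be $\sigma(Z)$ with its last entry multiplied by the sign of $\det Z$. The *elementary maps* $\Lambda\colon M_{k,l}\to\mathbb R^k$ and their cones $C_\Lambda\subset\mathbb R^k$ are listed below.

| | Size | $\Lambda(Z)$ | $C_\Lambda$ |
|---|---|---|---|
| (a) | $2\le k<l$ | $\sigma(Z-B)$ | $y_1\ge\dots\ge y_k\ge0$ |
| (b) | $3\le k=l$ | $\tau(Z-B)$ | $y_1\ge\dots\ge y_{k-1}\ge\lvert y_k\rvert$ |
| (c) | $3\le k=l$ | $\lambda(\frac12(Z+Z^T)-B)$, $B\in S(k)$ | $y_1\ge\dots\ge y_k$ |
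| (d) | $k=1$ | $\varphi(Z)$ | $y_1\ge0$ |
| (e) | $k=l=2$ | $(\varphi_+(Z_+)+\varphi_-(Z_-),\ \varphi_+(Z_+)-\varphi_-(Z_-))$ | $y_1\pm y_2\ge0$ |

Here $\varphi$ and $\varphi_\pm$ are eikonal functions, and $Z_\pm=\frac12(z_{11}\pm z_{22},\,z_{12}\mp z_{21})\in\mathbb R^2$. In (d) and (e), the inequality belonging to an affine eikonal function is omitted from $C_\Lambda$.

A *block map* is a map $\Lambda(X)=\Lambda^1(X^1)\oplus\dots\oplus\Lambda^r(X^r)$. The $\Lambda^i$ are elementary, and the $X^i$ are consecutive diagonal blocks of $U_n^TXU_m$, for fixed orthogonal $U_n$ and $U_m$. The blocks use all the rows, but not necessarily all the columns. The cone $C_\Lambda$ is the product of the cones of the blocks. A signed permutation matrix $P$ is *admissible* if $P^TC\subset C_\Lambda$.

**THEOREM 8.1 (Sharp Maps).** *Let $1\le n\le m$. A map $\Phi\colon M_{n,m}\to\mathbb R^n$ is sharp if and only if there are a block map $\Lambda$, admissible matrices $P_1,\dots,P_N$ and vectors $c_1,\dots,c_N$ such that, for every $X$, the following maximum exists and*
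$$\Phi(X)=\max_{1\le j\le N}\big(P_j\Lambda(X)+c_j\big).\tag{11}$$
*The blocks can be taken to be those of Theorem 4.3.*

*Proof.* We first check that for each block map $\Lambda$ and each $X$ there is a frame $G$ with $Gy\in\partial(y^T\Lambda)(X)$ for all $y\in C_\Lambda$. It is enough to treat elementary maps. For (a), (b) and (c), this is the Trace Theorem and its versions for signed singular values and for eigenvalues [2, Examples 2.10–2.12]. For (d) it is the definition.

For (e), unit subgradients of $\varphi_+$ and $\varphi_-$ correspond to matrices $R/2$ and $S/2$, with $R$ a rotation and $S$ a reflection. Write $R^TS=v_1v_1^T-v_2v_2^T$. Then $(R+S)/2=Rv_1v_1^T$ and $(R-S)/2=Rv_2v_2^T$ define the required frame.

If (11) holds with the maximum attained at $j$, then $GP_j^T$ supports $\Phi$ at $X$. So $\Phi$ is sharp.

Conversely, let $\Phi$ be sharp, and take the blocks of Theorem 4.3. On a rigid block, the $K$-orbits are the level sets of $\sigma$, $\tau$ or $\lambda$. Use (a), (b) or (c) there, with the centre from Theorem 6.3. On the other blocks use (d) or (e), with the eikonal functions of Theorem 7.1, rescaled in case (e). For a block $M_{1,1}$ take $\varphi(z)=z$. For a block $S(2)$ take $\varphi_+$ to be the first coordinate.

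Changing one rigid block or flexible factor at a time shows that $\Phi=\Psi\circ\Lambda$, for a map $\Psi$ on the convex set $\Omega=\Lambda(M_{n,m})$.

Each compact subset of $\Omega$ lies in a set $x^0+C_\Lambda$ for which there are $X^0$ and a frame $G$ with
$$\Lambda(X^0+Gz)=x^0+z\qquad(z\in C_\Lambda).$$
To see this, start at the centre in each rigid block. For each nonaffine eikonal function, start at a point with a sufficiently low value and follow a unit subgradient. It follows that $\Psi$ is Lipschitz and that each $\omega_j^T\Psi$ is convex on $\Omega$.

Let $z\in\operatorname{int}C_\Lambda$, and suppose $\Psi$ is differentiable at $x=x^0+z$. The map $\Lambda$ is differentiable at $X=X^0+Gz$, with derivative $G^*$. So each $F\in\Sigma(X)$ satisfies $F^*=D\Psi(x)G^*$. Thus $[F]=[G]$, and $P=D\Psi(x)$ is a signed permutation matrix.

Each matrix $P$ arising in this way gives one affine minorant $Px+c_P$ of $\Psi$. At almost every point of $\Omega$, one of these finitely many minorants equals $\Psi$. By continuity this holds at every point, which is (11).

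It remains to check admissibility. The cone $C_\Lambda$ is defined by inequalities $\alpha^Ty\ge0$ for certain roots $\alpha$. For $y\in C$, we need the derivative $y^TP\alpha$ of $y^T\Psi$ along $\alpha$ to be nonnegative. For a flexible factor, this is the monotonicity in Theorem 7.1. For a rigid block, Theorem 6.3 and (K1) show that the convex function $y^T\Phi$ takes equal values at $X$ and at its reflection. That reflection is $X-sG\alpha$ for some $s>0$, which gives the required sign. □

The theorem leaves one condition on finite data, namely that the maximum in (11) exists. This condition has a familiar form. For $\Lambda(X)=\operatorname{diag}X$ and $c_j=0$, it is the greedy property of Coxeter matroids [1, 6]. Nonzero $c_j$ play the part of valuations, as in [4]. We do not enumerate these data. The simplest example is the decreasing rearrangement of $|\operatorname{diag}X|$.

*Proof of Theorem 1.1.* If $\Phi$ is sharp and not constant on any line, then $\mathcal Q=M_{n,m}$. There is a single block, of type (a), and only the identity is admissible. So (11) reduces to $\sigma(X-B)+c$. The converse is clear. □

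By Theorem 3.1(iv), the same conclusion holds for any locally Lipschitz map, not constant on a line, that obeys the gradient formula almost everywhere and for which $w^T\Phi$ is Clarke regular. Regularity cannot be dropped, as the map $(|\sigma_1-1|,\sigma_2,\dots,\sigma_n)$ shows. Types (d) and (e) show that Theorem 1.1 fails for $n=1$ and for $n=m=2$. Larger square matrices admit one extra parameter.

**COROLLARY 8.2 (Square Matrices).** *Let $n=m\ge3$. The sharp maps that are not constant on any line are exactly the maps*
$$X\mapsto c+\big(\sigma_1(X-B),\dots,\sigma_{n-1}(X-B),\ \phi(\tau_n(X-B))\big),$$
*where $\phi(t)$ is $t$, $-t$, or $|t-a|$ for some $a\in\mathbb R$.*

*Proof.* There is one block, of type (b). The admissible matrices are the identity and the change of sign of the last coordinate. We may keep at most one term of (11) for each. Suppose both occur. Since $\tau_n$ takes all real values, the maximum exists everywhere exactly when the two constant vectors agree in their first $n-1$ entries. □

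**COROLLARY 8.3 (Eigenvalues).** *Let $n\ge3$, and let $\Phi\colon S(n)\to\mathbb R^n$ not be constant on any line. Suppose $\Phi(X+Y)-\Phi(X)$ is majorized by $\lambda(Y)$ for all $X,Y\in S(n)$. Suppose also that for each $X$ there is $Y$ with $\lambda(Y)=w=\Phi(X+Y)-\Phi(X)$. Then $\Phi(X)=\lambda(X-B)+c$ for some $B\in S(n)$ and $c\in\mathbb R^n$.*

*Proof.* Since $\lambda(\frac12(Y+Y^T))\preceq\sigma(Y)$, the map $X\mapsto\Phi(\frac12(X+X^T))$ satisfies Theorem 3.1(ii). Its space $\mathcal Q$ is $S(n)$, so (11) holds with one block of type (c). Keep only the terms that agree with $\Phi$ on an open set. The entries of $\Phi(X)$ sum to $\operatorname{tr}X$ plus a constant, so each remaining $P_j$ is a permutation matrix. The only admissible one is the identity. □

Finally, the Sum of Invariant Sets Lemma [12, Lemma 3.4] implies that the set $\Delta$ of all frames satisfies
$$\operatorname{conv}\Delta x+\operatorname{conv}\Delta y=\operatorname{conv}\Delta(x+y)\qquad(x,y\in C).\tag{12}$$
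This too has a converse.

**COROLLARY 8.4 (Sums of Orbits).** *Let $2\le n<m$, and let $\Delta$ be a closed set of frames whose ranges span $M_{n,m}$. If (12) holds, then $\Delta$ contains every frame.*

*Proof.* Compare support functions in (12). A frame of $\Delta$ that maximizes $\langle F(\omega_1+\dots+\omega_n),X\rangle$ must maximize each $\langle F\omega_j,X\rangle$. So $X\mapsto\max_{F\in\Delta}F^*X$ is a homogeneous sharp map. As in Lemma 3.2, its set of supporting frames is $\Delta$. By Theorem 5.2, $\Delta$ is invariant under $SO(n)\times SO(m)$. This group is transitive on frames because $n<m$. □
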